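# Relaxation in time and space characterizes distributed RC systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-dimensional linear time-invariant relaxation systems are exactly the impedances of RC circuits with ideal transformers. This paper proves a synthesis theorem of the same kind for linear time-and-space-invariant (LTSI) systems on $\mathbb R^d$ with bounded, continuous, matrix-valued symbols. A spatial Hankel operator is attached to each half-space and each exponential growth rate of the input. An LTSI system is shown to be of relaxation type, with nonnegative spatial Hankel operators, if and only if it is the port behaviour of coupled diffusion equations $(C_0-C_1\Delta)\partial_t z+(K_0-K_1\Delta)z=Bu$, $y=B^*z$, with nonnegative coefficients on a Hilbert space. Finitely many equations suffice exactly when the transfer function is rational. It is enough to test half-spaces whose normals do not lie in the union of two proper orthogonal subspaces, and this condition is sharp.

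## I. Introduction

A linear time-invariant (LTI) relaxation system can be described from the outside or from the inside. Externally, its impulse response is completely monotone, which for a stable system means that its Hankel operator is nonnegative [1], [2]. Internally, it is a circuit of resistors, capacitors and ideal transformers [3]. The equivalence tells us what a system can be built from by looking only at its ports. Recent nonlinear extensions [4]–[6] develop both descriptions in the temporal setting.

Donchev, Shali and Sepulchre [7] carried relaxation over to linear time-and-space-invariant (LTSI) systems and proposed diffusion as its physical model. Their characterizations hold one spatial frequency at a time, so they do not restrict how different frequencies are related. As a result, an LTSI relaxation system may oscillate in space and need not resemble an RC line. The same authors ask whether spatial properties of the impulse response can close the gap between external and internal relaxation.

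We identify the spatial property that gives a distributed RC realization. The Hankel operator reflects an input into the past and observes the output in the future. Its spatial analogue reflects an input behind a hyperplane and observes the output in front of it. Our main result, Theorem 4, concerns LTSI systems with bounded continuous matrix symbols. It states that such a system is of relaxation type and has nonnegative spatial Hankel operators if and only if it has a realization

$$
(C_0-C_1\Delta)\frac{\partial z}{\partial t}+(K_0-K_1\Delta)z=Bu,\qquad y=B^*z, \tag{1}
$$

where $z(t,x)$ lies in a Hilbert space and $C_0,C_1,K_0,K_1\ge0$. Thus locality, isotropy and second order in space all follow from input-output inequalities. The realization is implicit, and it can be chosen with finitely many components exactly when the transfer function is rational. It expresses the memory functional of [7] as the integral of a nonnegative energy density. Under a uniform stability assumption, it also gives approximation in $L_2$ gain by systems with finitely many components.

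The closest earlier results come from two other subjects. Nonnegativity of a spatial Hankel operator is the reflection positivity of Osterwalder and Schrader [8], whose one-dimensional description is classical [9]. Qiu [10] recently derived rotation invariance of scaling limits of lattice two-point functions from reflection positivity; see also [11], which works with a complex rotation angle. Section V is a version of this phenomenon. Without the time variable, local realizations of functions of the Laplacian are given in [12].

The second subject is the realization theory of positive real functions of two variables [13]–[17], which assumes positivity when both variables are complex. Relaxation gives positivity only in one variable at a time, with the other real. The main new step, Lemma 2, connects the two. It shows that relaxation in the Laplace variable $s$ and in the squared frequency $w$ gives joint positivity in the variables $\sqrt{sw}$ and $\sqrt{s/w}$.

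Section II motivates spatial relaxation, and Section III collects preliminaries. Section IV introduces the spatial Hankel operator, and Section V derives isotropy. Section VI proves the synthesis theorem, which Section VII applies to storage and approximation. Section VIII shows that the condition on the half-spaces is sharp, and Section IX concludes.

## II. Diffusion and spatial relaxation

The normalized RC line is the diffusion equation $\partial_ty=\partial_x^2y+u$. Its impulse response is not completely monotone in $t$, but it becomes so after a Fourier transform in $x$ [7]. The same is true with the roles of the variables exchanged. For $s>0$, the response to the point source $e^{st}\delta(x)$ is

$$
y(t,x)=e^{st}\,\frac{e^{-\sqrt s\,|x|}}{2\sqrt s},
$$

which is completely monotone in the distance $|x|$.

Now consider $\partial_ty=-\partial_x^4y+u$. Each Fourier mode has impulse response $e^{-\omega^4t}$, so this is also a relaxation system. For $s=4\kappa^4$, its response to the same source is

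$$
y(t,x)=e^{st}\,\frac{e^{-\kappa|x|}}{8\kappa^3}\,(\cos\kappa x+\sin\kappa|x|),
$$

which oscillates in space. Relaxation in time alone does not separate the two equations.

A general uniform RC line has several conductors, and both its shunt and its series branches may contain resistors and capacitors. This gives (1), where $K_0,C_0$ are the shunt conductance and capacitance and $K_1,C_1$ are their series counterparts. We will show that relaxation in time and in space is the only external constraint on such lines, when ideal transformers and infinitely many conductors are allowed.

## III. Notation and preliminaries

We write $\Pi$ for the open right half-plane and $\mathbb D$ for the open unit disc. Hilbert spaces are complex. For a bounded operator $A$, we put $\operatorname{Re}A=(A+A^*)/2$, and $A\ge0$ means that $A$ is self-adjoint and nonnegative. A hat denotes the unitary Fourier transform in $x\in\mathbb R^d$.

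### A. Stieltjes functions

A function $f:(0,\infty)\to\mathbb C^{m\times m}$ is a *Stieltjes function* if

$$
f(s)=D+\int_{[0,\infty)}\frac{\mathrm d\mu(\lambda)}{s+\lambda}, \tag{2}
$$

where $D\ge0$ and $\mu$ is a nonnegative matrix measure. The representation is unique. By polarization, $f$ is Stieltjes if and only if $\langle f\eta,\eta\rangle$ is Stieltjes for every $\eta\in\mathbb C^m$. We use three classical facts, see [18, Chapters 2 and 7] and [19].

- **(S1)** A finite pointwise limit of Stieltjes functions is Stieltjes.
- **(S2)** A nonnegative scalar function is Stieltjes if and only if it extends holomorphically to $\mathbb C\setminus(-\infty,0]$ with $\operatorname{Im}f\le0$ in the upper half-plane.
- **(S3)** A Hermitian-valued function $f$ is Stieltjes if and only if $p\mapsto pf(p^2)$ extends holomorphically to $\Pi$ with nonnegative real part.

By (S2), the class is preserved by the substitution $s\mapsto s+\delta$ for $\delta\ge0$, and by $s\mapsto(s+\delta)/(1+\delta s)$ for $0<\delta<1$. A function of several positive variables is *separately Stieltjes* if it is Stieltjes in each variable when the others are fixed.

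### B. LTSI relaxation systems

An *LTSI system* $\Sigma$, with $m$ inputs and $m$ outputs at each point, is given by

$$
\hat y_\omega(t)=D_\omega\hat u_\omega(t)+\int_{-\infty}^t\hat g_\omega(t-\tau)\hat u_\omega(\tau)\,\mathrm d\tau,\qquad\omega\in\mathbb R^d,
$$

where each $\hat g_\omega$ is continuous on $(0,\infty)$. Its transfer function is

$$
G(s,\omega)=D_\omega+\int_0^\infty e^{-st}\hat g_\omega(t)\,\mathrm dt. \tag{3}
$$

Throughout, we assume that for each $s>0$ the integral converges absolutely and $G(s,\cdot)$ is bounded and continuous. We denote by $\mathcal G(s)$ the operator on $L_2(\mathbb R^d,\mathbb C^m)$ with this symbol. The input $e^{st}v(x)$ then produces the output $e^{st}(\mathcal G(s)v)(x)$.

The system is of *relaxation type* if $D_\omega\ge0$ and $\hat g_\omega$ is completely monotone for all $\omega$. By Bernstein's theorem, this holds if and only if $G(\cdot,\omega)$ is Stieltjes for all $\omega$. By [7, Theorem 1], this class contains all relaxation systems of [7]. For the exponentially stable systems considered there, relaxation is equivalent to nonnegativity of the temporal Hankel operator [7, Theorem 6].

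### C. Functions of two complex variables

A square rational matrix function is *inner* if it is holomorphic and contractive on $\mathbb D^2$ and unitary almost everywhere on the torus. We use the following results.

- **(F1)** *Cross theorem* [20, Chapter 5]. Let $\mathbb S=\{\sigma\in\mathbb C:|\operatorname{Im}\sigma|<\pi\}$. Let $F$ be a scalar function on $(\mathbb S\times\mathbb R)\cup(\mathbb R\times\mathbb S)$ with $|F|\le1$, holomorphic in each variable when the other is real. Then $F$ extends holomorphically to $\{|\operatorname{Im}\sigma_1|+|\operatorname{Im}\sigma_2|<\pi\}$, with $|F|\le1$.
- **(F2)** *Kummert's theorem* [17, Theorems 1.1, 1.4 and 2.1]. If $S$ is rational inner, then there are rational matrix functions $F_1,F_2$, holomorphic on $\mathbb D^2$, such that
$$
I-S(\zeta')^*S(\zeta)=\sum_{j=1}^2(1-\overline{\zeta_j'}\zeta_j)F_j(\zeta')^*F_j(\zeta).
$$
If $S$ is scalar, the number of rows of $F_j$ can be taken to be at most the degree of $S$ in $\zeta_j$.
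- **(F3)** [17, Theorem 1.3 and Proposition 2.2]. A square matrix polynomial that is contractive on $\mathbb D^2$ is the upper left block of a rational inner function.

## IV. The spatial Hankel operator and relaxation

In this section, we define relaxation along a direction in space and express it through the transfer function.

For a unit vector $n$, let $\Omega_n=\{x:x\cdot n>0\}$ and $(\Theta_nv)(x)=v(x-2(x\cdot n)n)$. Functions on $\Omega_n$ are extended by zero. For $s>0$, the *spatial Hankel operator* on $L_2(\Omega_n,\mathbb C^m)$ is

$$
\mathcal H_n(s)v=\big(\mathcal G(s)\Theta_nv\big)\big|_{\Omega_n}.
$$

**Definition 1.** The LTSI system $\Sigma$ *relaxes along* $n$ if $\mathcal H_n(s)\ge0$ for all $s>0$.

As in [2], this is the same as cyclic monotonicity of $\mathcal H_n(s)$. We call $n$ a *Stieltjes direction* of a function $\phi$ on $\mathbb R^d$ if, for every $\omega'\perp n$, there is a Stieltjes function $F$ with $\phi(\omega'+\xi n)=F(\xi^2)$ for all real $\xi\ne0$. In that case $\phi$ is invariant under the reflection in $n^\perp$.

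**Theorem 1.** *An LTSI system of relaxation type relaxes along $n$ if and only if $n$ is a Stieltjes direction of $G(s,\cdot)$ for all $s>0$.*

*Proof.* Fix $s>0$. Plancherel's theorem gives

$$
\langle\mathcal H_n(s)v,v\rangle=\int_{n^\perp}\int_{\mathbb R}\big\langle G(s,\omega'+\xi n)\hat v(\omega'-\xi n),\hat v(\omega'+\xi n)\big\rangle\,\mathrm d\xi\,\mathrm d\omega'. \tag{4}
$$

We first prove sufficiency. Fix $\omega'$ and represent $G(s,\omega'+\xi n)$ by (2), with $\xi^2$ as the argument. Boundedness gives $\int\lambda^{-1}\mathrm d\mu<\infty$. Let $v_0$ be the Fourier transform of $v$ along $n^\perp$, evaluated at $\omega'$. It lies in $L_2((0,\infty),\mathbb C^m)$ for almost every $\omega'$. The constant $D$ contributes zero, because $v_0$ and its reflection have disjoint supports. The symbol $1/(\lambda+\xi^2)$ has kernel $e^{-\sqrt\lambda|x|}/(2\sqrt\lambda)$. The inner integral in (4) is therefore

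$$
\int\frac{\langle\mathrm d\mu(\lambda)a_\lambda,a_\lambda\rangle}{2\sqrt\lambda}\ge0,\qquad a_\lambda=\int_0^\infty e^{-\sqrt\lambda x}v_0(x)\,\mathrm dx.
$$

For necessity, fix $\eta\in\mathbb C^m$ and take $\hat v=a(\omega')\hat v_0(\xi)\eta$ with scalar $v_0\in L_2(0,\infty)$. The inner integral in (4) is $|a(\omega')|^2$ times a continuous function of $\omega'$. As $a$ is arbitrary, we obtain for every $\omega'$ that

$$
\int\phi(\xi)\hat v_0(-\xi)\overline{\hat v_0(\xi)}\,\mathrm d\xi\ge0,\qquad\phi(\xi)=\langle G(s,\omega'+\xi n)\eta,\eta\rangle.
$$

Note that $\phi\ge0$ by relaxation in time. Put $\xi=\tan(\vartheta/2)$ and $c_k=\frac1{2\pi}\int_{-\pi}^\pi\phi\,e^{ik\vartheta}\mathrm d\vartheta$. Taking for $\hat v_0$ linear combinations of the Laguerre functions $(1-i\xi)^k/(1+i\xi)^{k+1}$ shows that the matrix $(c_{k+l+1})_{k,l\ge0}$ is nonnegative. By Hamburger's theorem, $c_{k+1}=\int r^k\mathrm d\nu(r)$ with $\nu\ge0$. The measure is carried by $[-1,1]$ because the $c_k$ are bounded.

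For $0<\varrho<1$, the Poisson mean of $\phi$ is thus

$$
\phi_\varrho=c_0+2\varrho\int\operatorname{Re}\frac{e^{i\vartheta}}{1-\varrho re^{i\vartheta}}\,\mathrm d\nu(r).
$$

For $-1<t<1$ we have

$$
\operatorname{Re}\frac{e^{i\vartheta}}{1-te^{i\vartheta}}=-\frac1{1+t}+\frac{2(1-t)/(1+t)}{(1-t)^2+(1+t)^2\xi^2}.
$$

Hence $\phi_\varrho$ is a constant plus a Stieltjes function of $\xi^2$ that vanishes at infinity. The constant is nonnegative because $\phi_\varrho\ge0$. As $\varrho\to1$, we have $\phi_\varrho(\xi)\to\phi(\xi)$ for every real $\xi$, and (S1) completes the proof. ∎

**Example 1.** The diffusion equation on $\mathbb R^d$ has $G(s,\omega'+\xi n)=1/(s+|\omega'|^2+\xi^2)$, so it relaxes along every direction. The fourth-order equation of Section II does not, since $w\mapsto1/(s+w^2)$ has nonreal poles.

## V. Isotropy and relaxation

In this section, we show that relaxation along a few directions forces rotation invariance. The phenomenon is that of [10], [11]. We give a proof because we need arbitrary directions and kernels that may change sign.

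**Definition 2.** A nonempty set $\mathcal N$ of unit vectors is *irreducible* if there is no subspace $\{0\}\ne W\ne\mathbb R^d$ with $\mathcal N\subset W\cup W^\perp$.

For example, $e_1$ and $(e_k-e_{k+1})/\sqrt2$, $1\le k<d$, form an irreducible set of $d$ vectors.

**Lemma 1.** *Let $\phi:\mathbb R^2\to[0,M]$ be continuous, with two Stieltjes directions that are neither parallel nor orthogonal. Then $\phi$ is radial.*

*Proof.* Let the directions have polar angles $0$ and $\beta\notin\frac\pi2\mathbb Z$. Fix $\tau_0\in\mathbb R$ and $\varepsilon>0$. Put $\gamma(\tau)=(\pi\varepsilon)^{-1/2}e^{-(\tau-\tau_0)^2/\varepsilon}$ and

$$
\psi(\theta)=\int_{\mathbb R}\phi(e^\tau\cos\theta,e^\tau\sin\theta)\gamma(\tau)\,\mathrm d\tau.
$$

It suffices to show that $\psi$ is constant and then let $\varepsilon\to0$.

Write $\phi(e^\sigma\xi,e^\sigma)=F_\sigma(\xi^2)$, where $F_\sigma$ is Stieltjes. Its representation (2) satisfies $D+\int\lambda^{-1}\mathrm d\mu\le M$. For $\xi\in\Pi$ we have $|\lambda+\xi^2|=|\xi|\,|\lambda/\xi+\xi|\ge\lambda\operatorname{Re}\xi/|\xi|$, so

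$$
|F_\sigma(\xi^2)|\le M|\xi|/\operatorname{Re}\xi. \tag{5}
$$

By Vitali's theorem, $F_\sigma(\xi^2)$ is continuous in $\sigma$. For $0<\theta<\pi/2$, the substitution $\sigma=\tau+\log\sin\theta$ gives

$$
\psi(\theta)=\int_{\mathbb R}F_\sigma(\cot^2\theta)\,\gamma(\sigma-\log\sin\theta)\,\mathrm d\sigma. \tag{6}
$$

Now let $\theta=\alpha+i\chi$ with $0<\alpha<\pi/2$. Then $\sin\theta\in\Pi$, so $|\operatorname{Im}\log\sin\theta|<\pi/2$. Moreover,

$$
\cot\theta=\frac{\sin2\alpha-i\sinh2\chi}{\cosh2\chi-\cos2\alpha}\in\Pi.
$$

By (5), formula (6) extends $\psi$ holomorphically to this strip, with

$$
|\psi(\alpha+i\chi)|\le Me^{\pi^2/(4\varepsilon)}\,\frac{\cosh2\chi}{|\sin2\alpha|}.
$$

Changing the signs of the coordinates gives the same conclusion on every strip where $\sin2\alpha\ne0$. The second direction gives it with $\alpha-\beta$ in place of $\alpha$. The extensions agree on overlaps, since they agree on real intervals.

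The function $\max(|\sin2\alpha|,|\sin2(\alpha-\beta)|)$ has a positive minimum. Hence $\psi$ is entire, $2\pi$-periodic and $O(e^{2|\chi|})$. Shifting the contour shows that its Fourier coefficients of order $|k|>2$ vanish. Finally, $\phi$ is invariant under the two reflections, so $\psi(\theta+2\beta)=\psi(\theta)$. Since $e^{2ik\beta}\ne1$ for $|k|=1,2$, the function $\psi$ is constant. ∎

**Theorem 2.** *Suppose that $\Sigma$ is of relaxation type and relaxes along all vectors of an irreducible set $\mathcal N$. Then $G(s,\omega)=f(s,|\omega|^2)$ for $\omega\ne0$, where $f$ is separately Stieltjes.*

*Proof.* Fix $s$ and $\eta$, and put $\phi=\langle G(s,\cdot)\eta,\eta\rangle$. By Theorem 1, each vector of $\mathcal N$ is a Stieltjes direction of $\phi$. Suppose that a subspace $W$ meets $\mathcal N$ and that $\phi$ is invariant under its orthogonal group $O(W)$. This holds for the line spanned by any vector of $\mathcal N$. Every unit vector in $W$ is then a Stieltjes direction.

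If $W\ne\mathbb R^d$, choose $n\in\mathcal N$ outside $W\cup W^\perp$, and let $n'$ be its normalized projection onto $W$. Apply Lemma 1 on each plane parallel to $\operatorname{span}(n,n')$. It shows that $\phi$ is invariant under the rotations of $\operatorname{span}(n,n')$. Together with $O(W)$, these generate a group that is transitive on the spheres of $W'=W+\mathbb Rn$ and fixes $W'^\perp$. Hence $\phi$ is invariant under $O(W')$.

By induction, $\phi$ is radial, and so is $G(s,\cdot)$ by polarization. The function $f$ is Stieltjes in its first variable by relaxation in time, and in its second by Theorem 1 with $\omega'=0$. ∎

## VI. RC realization and relaxation

In this section, we realize every separately Stieltjes function of two variables and deduce the synthesis theorem.

Let $\mathcal Z$ be a Hilbert space and $B:\mathbb C^m\to\mathcal Z$ a linear map. Let $K_0,K_1,C_0,C_1\ge0$ be bounded operators on $\mathcal Z$ whose sum has a bounded inverse. For $s,w>0$, put

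$$
f(s,w)=B^*L(s,w)^{-1}B,\qquad L(s,w)=K_0+wK_1+sC_0+swC_1. \tag{7}
$$

The transfer function of (1) is $f(s,|\omega|^2)$.

**Definition 3.** The LTSI system $\Sigma$ is a *distributed RC system* if $G(s,\omega)=f(s,|\omega|^2)$ for $s>0$ and $\omega\ne0$, with $f$ of the form (7). It is *finite* if $\mathcal Z$ can be chosen finite-dimensional.

We introduce the variables $p_1=\sqrt{sw}$, $p_2=\sqrt{s/w}$ and, for any $f$, the function

$$
Z(p)=\sqrt{sw}\,f(s,w)=p_1f(p_1p_2,\,p_1/p_2). \tag{8}
$$

Put $\ell(p)=(p_1,p_2,1/p_1,1/p_2)$ and $(A_1,A_2,A_3,A_4)=(C_1,C_0,K_0,K_1)$. Then (7) is equivalent to

$$
Z(p)=B^*M(p)^{-1}B,\qquad M(p)=\sum_{k=1}^4\ell_k(p)A_k. \tag{9}
$$

We call $Z$ *positive real* if it is holomorphic on $\Pi^2$, satisfies $\operatorname{Re}Z\ge0$ there, and is Hermitian on $(0,\infty)^2$. The last property implies $Z(\bar p)^*=Z(p)$. A *reactance function* is a rational positive real function with $Z(-p)=-Z(p)$.

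**Lemma 2.** *If $f$ is separately Stieltjes, then $Z$ in (8) extends to a positive real function.*

*Proof.* Put $s=e^{\sigma_1}$ and $w=e^{\sigma_2}$. By (S3), when either $\sigma_j$ is real, $\sqrt{sw}f(s,w)$ extends holomorphically to $\mathbb S$ in the other variable, with nonnegative real part. The function $S=(Z-I)(Z+I)^{-1}$ is therefore contractive on the cross in (F1). Apply (F1) to $\langle S\eta,\eta'\rangle$ for unit vectors $\eta,\eta'$. The extensions are unique, so they define a holomorphic contractive extension of $S$ to $|\operatorname{Im}\sigma_1|+|\operatorname{Im}\sigma_2|<\pi$.

Since $\log p_1=(\sigma_1+\sigma_2)/2$ and $\log p_2=(\sigma_1-\sigma_2)/2$, we have

$$
|\operatorname{Im}\sigma_1|+|\operatorname{Im}\sigma_2|=2\max(|\arg p_1|,|\arg p_2|).
$$

In the variables $p$, the domain of the extension is thus exactly $\Pi^2$.

By the maximum principle, a vector fixed by a holomorphic contraction at one point is fixed at all points. At positive points, $I-S=2(Z+I)^{-1}$ is invertible, so it is invertible everywhere. The required extension is $(I+S)(I-S)^{-1}$. ∎

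A kernel $N(q,p)$ is *nonnegative* if all its finite block Gram matrices are nonnegative. Equivalently, $N(q,p)=\Phi(q)^*\Phi(p)$ with $\Phi(p):\mathbb C^m\to\mathcal E$ for some Hilbert space $\mathcal E$. The next lemma follows the kernel method of [16].

**Lemma 3.** *Let $\emptyset\ne X\subset(0,\infty)^2$. A function $Z$ has the form (9) on $X$ if and only if there are nonnegative kernels $N_1,\dots,N_4$ with*

$$
Z(q)=\sum_{k=1}^4\ell_k(p)N_k(q,p),\qquad p,q\in X. \tag{10}
$$

*If $N_k$ factors through $\mathcal E_k$, then $\mathcal Z$ can be chosen in $\mathcal E_1\oplus\dots\oplus\mathcal E_4$.*

*Proof.* If (9) holds, take $N_k(q,p)=B^*M(q)^{-1}A_kM(p)^{-1}B$.

Conversely, write $N_k(q,p)=\Phi_k(q)^*\Phi_k(p)$, and let $\Phi(p)$ be the column of the $\Phi_k(p)$. Let $\mathcal Z$ be the closed span of the ranges of all $\Phi(p)$. Let $A_k$ be the compression to $\mathcal Z$ of the projection onto $\mathcal E_k$. Then $A_k\ge0$, $\sum_kA_k=I$, and (10) reads $Z(q)=\Phi(q)^*M(p)\Phi(p)$. The left side does not depend on $p$, and the ranges of the $\Phi(q)$ span a dense subspace of $\mathcal Z$. Hence $B=M(p)\Phi(p)$ does not depend on $p$, and $Z(q)=\Phi(q)^*B=B^*M(q)^{-1}B$. ∎

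The following is a form of the two-variable reactance synthesis of Koga [13]. We derive it from (F2).

**Lemma 4.** *Every reactance function has the form (9) with $\dim\mathcal Z<\infty$. If it is scalar, with degrees at most $r_1,r_2$ in $p_1,p_2$, one can take $\dim\mathcal Z\le2(r_1+r_2)$.*

*Proof.* At imaginary points, $Z(p)^*=Z(-p)=-Z(p)$. Thus $S=(Z-I)(Z+I)^{-1}$ is rational inner in the variables $\zeta_j=(p_j-1)/(p_j+1)$. Take $F_j$ from (F2) and put $H_j(p)=F_j(\zeta)(Z(p)+I)/(p_j+1)$. For positive $p,q$, the identity in (F2) becomes

$$
Z(p)+Z(q)=\sum_{j=1}^2(p_j+q_j)H_j(q)^*H_j(p).
$$

Both sides are rational in the real variables $p,q$, so the identity holds for all real $p,q$ away from poles.

Let $H_j^\pm(p)=(H_j(p)\pm H_j(-p))/2$ and $N_j^\pm=H_j^\pm(q)^*H_j^\pm(p)$. Combine the identity at $(p,q)$ with that at $(-p,-q)$, and the identity at $(p,-q)$ with that at $(-p,q)$. As $Z$ is odd, this gives

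$$
\begin{aligned}
Z(p)+Z(q)&=\sum_j(p_j+q_j)(N_j^++N_j^-),\\
Z(p)-Z(q)&=\sum_j(p_j-q_j)(N_j^+-N_j^-).
\end{aligned}
$$

Subtraction yields $Z(q)=\sum_j(p_jN_j^-+q_jN_j^+)$. This is (10) with $\Phi_j(p)=H_j^-(p)$ and $\Phi_{j+2}(p)=p_jH_j^+(p)$. Lemma 3 gives (9), with the stated dimension, on a dense subset of $(0,\infty)^2$. Continuity gives it everywhere. ∎

To remove rationality, we approximate by inner functions, as in [21], and then restore the symmetry.

**Lemma 5.** *Every positive real function is a locally uniform limit on $\Pi^2$ of reactance functions.*

*Proof.* Regard $S=(Z-I)(Z+I)^{-1}$ as a function of $\zeta\in\mathbb D^2$. The product Fejér means $P_n$ of its Taylor series are contractive polynomials that converge locally uniformly to $S$. By (F3), $P_n$ is the block $U_{11}$ of a rational inner function $U$. Put

$$
S_n=U_{11}+\zeta_1^nU_{12}(I-\zeta_1^nU_{22})^{-1}U_{21}.
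$$

For every $a$ there is $b$ with $U(a,\zeta_1^nb)=(S_na,b)$. Comparing norms shows that $S_n$ is contractive on $\mathbb D^2$ and unitary almost everywhere on the torus. Also $\|S_n-P_n\|\le|\zeta_1|^n/(1-|\zeta_1|^n)$, so $S_n\to S$ locally uniformly.

For large $n$, the matrix $I-S_n$ is invertible at the origin, hence everywhere, as in Lemma 2. Thus $Y_n=(I+S_n)(I-S_n)^{-1}$ is rational, has nonnegative real part on $\Pi^2$, and converges locally uniformly to $Z$. Since $S_n$ is inner, $Y_n(\bar p)^*=-Y_n(-p)$. Therefore

$$
Z_n(p)=\tfrac12\big(Y_n(p)+Y_n(\bar p)^*\big)=\tfrac12\big(Y_n(p)-Y_n(-p)\big)
$$

is a reactance function. It converges to $Z$ because $Z(\bar p)^*=Z(p)$. ∎

**Theorem 3.** *A function $f:(0,\infty)^2\to\mathbb C^{m\times m}$ is separately Stieltjes if and only if it has the form (7). In that case, $\mathcal Z$ can be chosen finite-dimensional if and only if $f$ is rational. If, moreover, $m=1$ and the numerator and denominator of $f$ have degrees at most $a$ in $s$ and $b$ in $w$, one can take $\dim\mathcal Z\le4(a+b)+2$.*

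*Proof.* Suppose that (7) holds and fix $w$. Then $L=P+sQ$ with $P,Q\ge0$, and after a congruence we may assume $P+Q=I$. The spectral theorem writes $f(\cdot,w)$ as an integral of the functions $1/(1-\lambda+s\lambda)$, $0\le\lambda\le1$, against a nonnegative matrix measure. It is therefore Stieltjes. The same argument applies to $w$.

Conversely, let $f$ be separately Stieltjes. By Lemmas 2 and 5, $Z$ is a limit of reactance functions $Z_n$. By Lemmas 3 and 4, each $Z_n$ satisfies (10) on $(0,\infty)^2$ with kernels $N_k^{(n)}$. Setting $q=p$ gives $\ell_k(p)N_k^{(n)}(p,p)\le Z_n(p)$. By the Cauchy–Schwarz inequality, the kernels are bounded in $n$ at each pair of points. Tychonoff's theorem gives a pointwise convergent subnet. The limits are nonnegative kernels that satisfy (10) for $Z$, so Lemma 3 gives (7).

If $\dim\mathcal Z<\infty$, then $f$ is rational. If $f$ is rational, then $Z$ in (8) is rational and odd. By Lemma 2 it is a reactance function, and Lemma 4 applies directly. Finally, $s^kw^l=p_1^{k+l}p_2^{k-l}$, so in the scalar case $Z$ has degree at most $a+b+1$ in $p_1$ and $a+b$ in $p_2$. ∎

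We can now state the main result.

**Theorem 4.** *Let $\Sigma$ be an LTSI system as in Section III-B, and let $\mathcal N$ be irreducible. The following are equivalent.*

1. *$\Sigma$ is of relaxation type and relaxes along every $n\in\mathcal N$.*
2. *$\Sigma$ is of relaxation type and relaxes along every unit vector.*
3. *$G(s,\omega)=f(s,|\omega|^2)$ for $\omega\ne0$, with $f$ separately Stieltjes.*
4. *$\Sigma$ is a distributed RC system.*

*When these hold, $\Sigma$ is finite if and only if $f$ is rational.*

*Proof.* Statement 2 implies 1, and 1 implies 3 by Theorem 2. Theorem 3 gives the equivalence of 3 and 4, and the last assertion. Suppose that 3 holds. Then $G(\cdot,\omega)$ is Stieltjes for $\omega\ne0$, and also for $\omega=0$ by continuity and (S1). Moreover, $G(s,\omega'+\xi n)=f(s,|\omega'|^2+\xi^2)$ is a Stieltjes function of $\xi^2$. Statement 2 follows from Theorem 1. ∎

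We end the section with an example and three remarks.

**Example 2.** By (S2), the fractional system $G=1/(s^\alpha+|\omega|^{2\beta})$, $0<\alpha,\beta\le1$, satisfies statement 3. So does the geometric mean of any two scalar transfer functions that satisfy it. All of these are therefore port behaviours of the local equations (1).

**Remark 1.** The series capacitance $C_1$ cannot be omitted. The impulse response $\frac12e^{-t-|x|}$ on the line has $f=1/((1+s)(1+w))$, which is separately Stieltjes. A realization with $C_1=0$ would satisfy $L(\tau,\tau)\le\tau L(1,1)$ for $\tau\ge1$. This would give $f(\tau,\tau)\ge f(1,1)/\tau$, which fails for large $\tau$.

**Remark 2.** A scalar function (7) has degree at most $\dim\mathcal Z$ in each variable, so the bound in Theorem 3 is optimal up to a constant factor. If $f$ is real, regarding $\mathcal Z$ as a real Hilbert space gives real symmetric coefficients at twice the dimension. In the finite case, each coefficient is a sum of nonnegative rank-one matrices, that is, of two-terminal elements connected through ideal transformers.

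**Remark 3.** The theorem has a counterpart for waves. Replace relaxation in time by passivity and reciprocity, meaning that $\operatorname{Re}G(s,\omega)\ge0$ for $s\in\Pi$ and that $G(s,\omega)$ is Hermitian for $s>0$. By (S3), $G(\sqrt s,\omega)/\sqrt s$ is then the transfer function of a relaxation system. By Theorem 4, all spatial Hankel operators of $G$ are nonnegative if and only if $G=sB^*L(s^2,|\omega|^2)^{-1}B$. This is the transfer function of (1) with $\partial_t^2z$ in place of $\partial_tz$ and output $B^*\partial_tz$.

## VII. Storage, approximation and relaxation

In this section, we draw two consequences of Theorem 4. The first concerns the memory functional, that is, the inner product of past input and future output, which [7, Theorem 4] identifies with the total storage. For a distributed RC system it has the nonnegative density

$$
e=\langle C_0z,z\rangle+\sum_{k=1}^d\langle C_1\partial_kz,\partial_kz\rangle.
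$$

As in the work of Pillai and Willems [22], the density is expressed through internal variables.

**Theorem 5.** *Let $\Sigma$ be a distributed RC system, and let $\hat u$ be smooth with compact support in $\mathbb R\times(\mathbb R^d\setminus\{0\})$. Then (1) has a smooth solution, initially at rest, whose output is that of $\Sigma$. With the flux $J_k=-2\operatorname{Re}\langle(C_1\partial_t+K_1)\partial_kz,z\rangle$, it satisfies*

$$
\partial_te+\operatorname{div}J\le2\operatorname{Re}\langle u,y\rangle
$$

*at every point. If $u(t)=0$ for $t\ge0$, then*

$$
\int_{\mathbb R^d}e(0,x)\,\mathrm dx=\int_0^\infty\langle y(t),u(-t)\rangle_{L_2}\,\mathrm dt.
$$

*Proof.* For $\operatorname{Re}s\ge1$ we have $\operatorname{Re}L(s,w)\ge\min(1,w)L(1,1)$. On the frequency support of $u$, the operator $L(s,|\omega|^2)^{-1}$ is therefore bounded, and its $\omega$-derivatives grow at most polynomially in $s$. Multiply the Laplace transform of $\hat u$ by $L^{-1}B$ and invert both transforms. The result is a smooth solution that decreases rapidly in $x$ and vanishes before the input starts.

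Taking the inner product of (1) with $z$ gives

$$
\partial_te+\operatorname{div}J=2\operatorname{Re}\langle u,y\rangle-2\langle K_0z,z\rangle-2\sum_k\langle K_1\partial_kz,\partial_kz\rangle,
$$

which proves the inequality. The operators $\mathcal C=C_0-C_1\Delta$ and $K_0-K_1\Delta$ are symmetric. If $u(t)=0$ for $t\ge0$, it follows from (1) that

$$
\frac{\mathrm d}{\mathrm dt}\langle\mathcal Cz(t),z(-t)\rangle_{L_2}=-\langle y(t),u(-t)\rangle_{L_2},\qquad t\ge0.
$$

Integrate over $t\ge0$ and use $\langle\mathcal Cz(0),z(0)\rangle_{L_2}=\int e(0,x)\,\mathrm dx$. ∎

The second consequence is a universal approximation theorem. We measure the error by the $L_2$ gain, which is the supremum of the norm of the transfer function over $s\in\Pi$ and $\omega\ne0$. The stability assumption below holds for all exponentially stable systems of [7].

**Theorem 6.** *Let $\Sigma$ be an LTSI system with $\|\hat g_\omega(t)\|\le\beta(t)$ for all $\omega$, where $\beta$ is integrable. Then $\Sigma$ is a limit in $L_2$ gain of finite distributed RC systems if and only if it satisfies the conditions of Theorem 4.*

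*Proof.* Necessity follows from statement 3 and (S1).

For sufficiency, let $\overline\Pi$ be the closure of $\Pi$ in the Riemann sphere. We first show that $f$ extends continuously to $\overline\Pi\times[0,\infty]$. The functions $f(\cdot,w)$ are uniformly bounded, and equicontinuous at finite points of $\overline\Pi$, by (3). They are equicontinuous at infinity because (2) and $|s+\lambda|\ge(|s|+\lambda)/\sqrt2$ give

$$
\|G(s,\omega)-D_\omega\|\le\sqrt2\int_0^\infty e^{-|s|t}\beta(t)\,\mathrm dt.
$$

For $s>0$, the function $f(s,\cdot)$ is continuous, monotone and bounded, so it has a limit at every $w_0\in[0,\infty]$. The Arzelà–Ascoli and identity theorems then show that $f(\cdot,w)$ converges uniformly as $w\to w_0$. This gives the extension.

Let $m_\delta(s)=(s+\delta)/(1+\delta s)$. By uniform continuity, $f(m_\delta(s),m_\delta(w))\to f(s,w)$ uniformly as $\delta\to0$. Let $f_n$ correspond through (8) to the approximants $Z_n$ of Lemma 5. These are rational and separately Stieltjes by Lemma 4 and Theorem 3. For fixed $\delta$, the points $(m_\delta(s),m_\delta(w))$ correspond to a compact set of $p\in\Pi^2$. Hence $f_n(m_\delta(s),m_\delta(w))\to f(m_\delta(s),m_\delta(w))$ uniformly. Each function on the left is rational, separately Stieltjes, bounded and continuous up to $w=0$. By Theorem 3, it defines a finite distributed RC system. ∎

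## VIII. Reducible directions and relaxation

In this section, we show that Theorem 4 fails for every reducible set of directions. Let $\mathbb R^d=W\oplus W^\perp$, with both subspaces nonzero. Write $w_1,w_2$ for the squared lengths of the two components of $\omega$, and put $w_0=s$.

The anisotropic diffusion $1/(s+w_1+2w_2)$ already violates isotropy. One might hope to repair the theorem by giving each subspace its own Laplacian and allowing their product. This leads to transfer functions

$$
B^*\Big(\sum_{a\in\{0,1\}^3}w_0^{a_0}w_1^{a_1}w_2^{a_2}A_a\Big)^{-1}B, \tag{11}
$$

with bounded $A_a\ge0$ whose sum has a bounded inverse. This class contains all distributed RC systems, but it is still too small. The proof adapts the Kaijser–Varopoulos counterexample to von Neumann's inequality [23], in the form given by Holbrook [24].

**Theorem 7.** *There is a scalar LTSI system with rational transfer function that is of relaxation type and relaxes along every unit vector in $W\cup W^\perp$, but whose transfer function is not of the form (11) on any Hilbert space.*

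*Proof.* We first derive a necessary condition. Given a smooth scalar function $f(w_0,w_1,w_2)$, put $w_j=e^{2\tau_j}$ and $Z(\tau)=\sqrt{w_0w_1w_2}\,f$. Let $Q$ be the quadratic term of the Taylor expansion of $Z$ at $\tau=0$.

Suppose that $f$ has the form (11). After a congruence, the coefficients sum to $I$. Indexing them by $\epsilon=2a-(1,1,1)\in\{\pm1\}^3$, we have $Z=B^*(\sum_\epsilon e^{\epsilon\cdot\tau}A_\epsilon)^{-1}B$. Put $X=\sum(\epsilon\cdot\tau)A_\epsilon$ and $Y=\sum(\epsilon\cdot\tau)^2A_\epsilon$. Then

$$
Y-X^2=\sum_\epsilon\big((\epsilon\cdot\tau)I-X\big)A_\epsilon\big((\epsilon\cdot\tau)I-X\big)\ge0,
$$

so $Q(\tau)=B^*(X^2-Y/2)B\le\frac12B^*YB$. Let $\tau^{(1)},\tau^{(2)},\tau^{(3)}$ be the three permutations of $(2,-1,-1)$. For each $\epsilon$, the sum $\sum_k(\epsilon\cdot\tau^{(k)})^2$ equals $0$ or $24$. Therefore

$$
\sum_{k=1}^3Q(\tau^{(k)})\le12\,Z(0). \tag{12}
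$$

We now construct a function that violates (12). The polynomial $2\sum_j\zeta_j^2-(\sum_j\zeta_j)^2$ has supremum norm $5$ on $\mathbb D^3$ [23]. Let $h$ be $2/11$ times this polynomial, and let $\kappa=(\zeta_0\zeta_1\zeta_2)^3$. Following Rudin [25, Section 5.5], put

$$
S(\zeta)=\frac{h(\zeta)+\kappa}{1+\kappa\,h(1/\zeta)},
$$

where $1/\zeta$ is taken entrywise. The polynomial $\kappa h(1/\zeta)$ has modulus at most $10/11$ on the torus, hence on the closed tridisc. On the torus, $|S|=1$. Thus $|S|<1$ on $\mathbb D^3$. Also $S=h+O(|\zeta|^9)$ and $S(1/\zeta)=1/S(\zeta)$. Define

$$
p_j=\frac{\sqrt{w_0w_1w_2}}{w_j},\qquad\zeta_j=\frac{p_j-1}{p_j+1},\qquad Z=\frac{1+S}{1-S},\qquad f=\frac Z{\sqrt{w_0w_1w_2}}.
$$

Changing the sign of the square root replaces $\zeta$ by $1/\zeta$ and $Z$ by $-Z$, so $f$ is rational. If one $w_j$ ranges over $\mathbb C\setminus(-\infty,0]$ and the others are positive, all $p_k$ lie in $\Pi$, so $\operatorname{Re}Z>0$. Since $Z$ is real at positive points, $f$ is separately Stieltjes by (S3).

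On the plane $\sum_j\tau_j=0$ we have $\zeta_j=-\tanh\tau_j$. Hence $Z(0)=1$ and $Q(\tau)=2h(\tau)=\frac8{11}\sum_j\tau_j^2$ there. The left side of (12) equals $144/11>12$.

For small $\delta>0$, the function $f(w_0+\delta,w_1+\delta,w_2+\delta)$ still violates (12). It is rational and separately Stieltjes, and it is bounded and continuous on $[0,\infty)^3$. It is therefore the transfer function of an LTSI relaxation system, which relaxes along every unit vector in $W\cup W^\perp$ by Theorem 1. ∎

## IX. Conclusion

Among LTSI systems with bounded continuous matrix symbols, the distributed RC systems are exactly those that relax in time and along an irreducible set of spatial directions. This gives the spatio-temporal theory of [7] a counterpart of the classical equivalence between relaxation and RC circuits. The proof depends on there being only two variables, $s$ and $|\omega|^2$, and Theorem 7 shows that the corresponding statement in three variables is false.

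Several questions remain. Our realizations use ideal transformers, and we do not characterize the systems that can be built without them. The total storage is determined by the port behaviour, but we make no such claim for its density. Finally, the results are linear. They suggest adding a spatial relaxation condition to the nonlinear approximation problem posed in [7], which we have not addressed.

## References

[1] J. C. Willems, "Dissipative dynamical systems, Part II: Linear systems with quadratic supply rates," *Arch. Ration. Mech. Anal.*, vol. 45, pp. 352–393, 1972.

[2] T. Chaffey, H. J. van Waarde, and R. Sepulchre, "Relaxation systems and cyclic monotonicity," in *Proc. IEEE Conf. Decision and Control*, pp. 1673–1679, 2023.

[3] J. C. Willems, "Realization of systems with internal passivity and symmetry constraints," *J. Franklin Inst.*, vol. 301, pp. 605–621, 1976.

[4] A. van der Schaft, "Reciprocity of nonlinear systems," *SIAM J. Control Optim.*, vol. 62, pp. 3019–3041, 2024.

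[5] B. M. Shali and R. Sepulchre, "Completely monotone memory systems," arXiv:2611.12559, 2026.

[6] D. Wu and R. Sepulchre, "A scale-space theory of memory," arXiv:2611.12316, 2026.

[7] T. I. Donchev, B. M. Shali, and R. Sepulchre, "Linear time-and-space-invariant relaxation systems," in *Proc. IEEE Conf. Decision and Control*, pp. 4113–4118, 2025; arXiv:2504.06009.

[8] K. Osterwalder and R. Schrader, "Axioms for Euclidean Green's functions," *Comm. Math. Phys.*, vol. 31, pp. 83–112, 1973.

[9] J. Fröhlich, R. Israel, E. H. Lieb, and B. Simon, "Phase transitions and reflection positivity. I," *Comm. Math. Phys.*, vol. 62, pp. 1–34, 1978.

[10] Z. Qiu, "Universal rotational invariance of two-point functions in cubic lattice models: Ising, Potts and $O(N)$," arXiv:2611.35889, 2026.

[11] "Universal rotational invariance of three-dimensional spin models," arXiv:2612.26587, 2026.

[12] M. Kwaśnicki and J. Mucha, "Extension technique for complete Bernstein functions of the Laplace operator," *J. Evol. Equ.*, vol. 18, pp. 1341–1379, 2018.

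[13] T. Koga, "Synthesis of finite passive $n$-ports with prescribed two-variable reactance matrices," *IEEE Trans. Circuit Theory*, vol. 13, pp. 31–52, 1966.

[14] A. Kummert, "Synthesis of two-dimensional lossless $m$-ports with prescribed scattering matrix," *Circuits Systems Signal Process.*, vol. 8, pp. 97–119, 1989.

[15] J. Agler, "On the representation of certain holomorphic functions defined on a polydisc," *Oper. Theory Adv. Appl.*, vol. 48, pp. 47–66, 1990.

[16] D. S. Kalyuzhnyĭ-Verbovetzkiĭ, "On the Bessmertnyĭ class of homogeneous positive holomorphic functions of several variables," *Oper. Theory Adv. Appl.*, vol. 149, pp. 255–289, 2004.

[17] G. Knese, "Kummert's approach to realization on the bidisk," *Indiana Univ. Math. J.*, vol. 70, 2021. Numbering as in arXiv:1907.13191.

[18] R. L. Schilling, R. Song, and Z. Vondraček, *Bernstein Functions*, 2nd ed. De Gruyter, 2012.

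[19] W. Cauer, "The Poisson integral for functions with positive real part," *Bull. Amer. Math. Soc.*, vol. 38, pp. 713–717, 1932.

[20] M. Jarnicki and P. Pflug, *Separately Analytic Functions*. European Mathematical Society, 2011.

[21] D. Alpay, T. Bhattacharyya, A. Jindal, and P. Kumar, "A dilation theoretic approach to approximation by inner functions," *Bull. London Math. Soc.*, vol. 55, 2023.

[22] H. K. Pillai and J. C. Willems, "Lossless and dissipative distributed systems," *SIAM J. Control Optim.*, vol. 40, pp. 1406–1430, 2002.

[23] N. Th. Varopoulos, "On an inequality of von Neumann and an application of the metric theory of tensor products to operators theory," *J. Funct. Anal.*, vol. 16, pp. 83–100, 1974.

[24] J. A. Holbrook, "Schur norms and the multivariate von Neumann inequality," *Oper. Theory Adv. Appl.*, vol. 127, pp. 375–386, 2001.

[25] W. Rudin, *Function Theory in Polydiscs*. Benjamin, 1969.
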